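# OPTIMAL RECOVERY OF MANIFOLD DATA WITH RANDOMLY MISSING VALUES, WITH APPLICATION TO LLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the input of Locally Linear Embedding (LLE) has missing values, one can compute distances from the coordinates that two points share and then repair them, for instance with an additive constant. If each of the $N$ coordinates is observed with probability $p\ll N^{-1/2}$, most pairs share none. We show that shared coordinates are unnecessary. Let $n$ points be drawn from a regular measure on a $d$-dimensional manifold whose coordinates have $\beta\ge2$ bounded derivatives and whose variation is spread over the coordinates. Entries are missing independently and carry Gaussian noise of known level $\sigma\le1$, and $N$ is at most polynomial in $n$. For fixed and known geometric parameters, and $Np\ge C\log n$, a polynomial-time algorithm recovers every entry with high probability up to an error of order
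$$\Big(\frac{\log n}{np}\Big)^{\beta/d}+\Big(\frac{\sigma^2\log n}{np}\Big)^{\beta/(2\beta+d)}+\sigma\Big(\frac{\log n}{Np}\Big)^{1/2}.$$
This rate is minimax optimal for $p\le1/2$. Without noise or boundary, the manifold itself is recovered at the rate $(\log n/(np))^{\beta/d}$ for all $p\ge1/N$, that is, from one observed coordinate per point on average. We deduce error bounds for the neighborhoods and weights of LLE and, on connected manifolds without boundary, for geodesic distances.

**Key words.** missing values, manifold learning, high-rank matrix completion, minimax rate, LLE.

**AMS subject classifications.** 62R30, 62C20, 15A83

## 1. Introduction

LLE [22] describes each data point through its nearest neighbors, so it needs accurate small distances. Missing values hide both the distances and the neighbors. This paper determines how much is lost when values are missing at random. For noiseless data, the manifold can be learned as accurately as from $np$ complete points, up to the argument of a logarithm.

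### 1.1. LLE and missing values

Let $X=[x_1,\dots,x_n]$ be an $N\times n$ data matrix. The method LLEMDS of Qi [21] forms pairwise distances from the available entries. It makes each local distance matrix Euclidean by solving a convex additive constant problem, and then runs LLE. Qi proves quadratic convergence of the solver and tests the method with up to 10% of the values of a point missing. That paper closes by asking how neighborhoods and distances ought to be computed from incomplete data, and whether geodesic distances can be used.

An example shows the difficulty. Take $n\approx N^{5/4}$ and observe each entry with probability $p=(\log N)^2/N$. Since $n^2(Np^2)^3\to0$, with probability tending to one no two columns share even three observed coordinates. There is almost no distance matrix to repair, and $X$ may have full rank. Nevertheless, for noiseless data in the class below, our method recovers every entry with error $O(N^{-\beta/(4d)})$.

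### 1.2. The model, the results and earlier work

For $x,y\in\mathbb R^N$ and a nonempty $S\subset\{1,\dots,N\}$, put
$$\langle x,y\rangle_S:=\frac1{|S|}\sum_{a\in S}x_ay_a,\qquad \|x\|_S^2:=\langle x,x\rangle_S .$$
We drop the subscript when $S$ contains all indices. The Euclidean norm of $\mathbb R^d$ is $|\cdot|$, and $B(\cdot,r)$ is a closed ball for $\|\cdot\|$ or $|\cdot|$. The Hausdorff distance for the maximum norm $\|\cdot\|_\infty$ is $d_\infty$.

Fix integers $d\ge1$, $\beta\ge2$ and a number $L\ge2$. The class $\mathcal C(d,\beta,L)$ consists of the probability measures $\nu$, with support $\mathcal M\subset[-1,1]^N$, that satisfy the following conditions at every $x\in\mathcal M$.

* **(A1)** $L^{-1}r^d\le\nu(B(x,r))\le Lr^d$ for $0<r\le1$.
* **(A2)** There is a $C^\beta$ map $\phi_x$ from the unit ball of $\mathbb R^d$ to $\mathbb R^N$, with $\phi_x(0)=x$, whose image contains $\mathcal M\cap B(x,1/L)$. Each coordinate of $\phi_x$ has partial derivatives of orders $1,\dots,\beta$ bounded by $L$, and $\|\phi_x(u)-\phi_x(v)\|\ge|u-v|/L$.

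The last inequality plays the role of incoherence. It excludes, for example, a circle lying in two of very many coordinates, whose points cannot be located unless one of those two is observed. The set $\mathcal M$ may be disconnected or have a boundary. We say that it has *no boundary* if every $\phi_x$ takes its values in $\mathcal M$.

The columns $x_i$ are drawn independently from $\nu$. Each index belongs to $\Omega_i$ independently with probability $p$. We observe $\Omega_i$ and $x_{ai}+\sigma g_{ai}$ for $a\in\Omega_i$, where the $g_{ai}$ are standard normal. All these random objects are independent. Define
$$\varepsilon_1:=\Big(\frac{\log n}{np}\Big)^{\frac\beta d},\quad \varepsilon_2:=\Big(\frac{\sigma^2\log n}{np}\Big)^{\frac\beta{2\beta+d}},\quad \varepsilon_3:=\sigma\Big(\frac{\log n}{Np}\Big)^{\frac12},\quad\varepsilon:=\varepsilon_1+\varepsilon_2+\varepsilon_3 .$$
A set $S$ is *faithful* if
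$$|S|\ge Np/4\quad\text{and}\quad\|x-y\|_S\ge\tfrac12\|x-y\|\quad\forall\,x,y\in\mathcal M. \tag{1}$$
Throughout, $c$ and $C$ are positive constants that depend only on $d,\beta,L$.

**THEOREM 1.1.** *Let $\nu\in\mathcal C(d,\beta,L)$, $n\ge2$, $N\le n^L$, $1/N\le p\le1$ and $0\le\sigma\le1$. Given $d,\beta,L,p,\sigma$, Algorithm 4.5 runs in time polynomial in $n$ and $N$. It returns vectors $\hat x_i$ and a set $\widehat{\mathcal M}$ such that, with probability at least $1-1/n$:*

(i) *$\|\hat x_i-x_i\|_\infty\le C\varepsilon$ for every $i$ for which $\Omega_i$ is faithful;*

(ii) *$d_\infty(\widehat{\mathcal M},\mathcal M)\le C\varepsilon$, if $\mathcal M$ has no boundary.*

*Each $\Omega_i$ is faithful with probability at least $1-Ce^{-cNp}$. In particular, if $Np\ge C\log n$, then $\max_i\|\hat x_i-x_i\|_\infty\le C\varepsilon$ with probability at least $1-2/n$.*

**THEOREM 1.2.** *Let $L$ and $n$ be large enough in terms of $d$ and $\beta$. Let $N\ge4d$, $1/N\le p\le1/2$, $0\le\sigma\le1$ and $\varepsilon\le1$. For every estimator of $X$, there is $\nu\in\mathcal C(d,\beta,L)$ with no boundary for which $\max_i\|\hat x_i-x_i\|_\infty\ge c\varepsilon$ with probability at least $1/2$. The same holds for estimators of $\mathcal M$ and the event $d_\infty(\widehat{\mathcal M},\mathcal M)\ge c(\varepsilon_1+\varepsilon_2)$.*

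The terms $\varepsilon_1$ and $\varepsilon_2$ would remain if the intrinsic positions of all points were given. The term $\varepsilon_3$ would remain if the manifold were given. Knowing neither therefore costs only a constant factor.

*Earlier work.* For complete noiseless data in a fixed ambient dimension, the rate $(\log n/n)^{2/d}$ is due to Genovese et al. [12] and Kim and Zhou [17]. Aamari and Levrard [2] obtained $(\log n/n)^{\beta/d}$ with local polynomials. The term $\varepsilon_2$ is Stone's uniform regression rate [23].

For incomplete data from smooth latent variable models, the nearest-neighbor analysis of Li et al. [18] needs $p\gg N^{-1/2}$. Spectral thresholding [7, 28] and comparison along paths [5] allow sparser sampling, but their bounds tend to zero only when the number of observations per column grows. Feng [11] studies local principal components when both dimensions grow. High-rank completion has been studied for unions of subspaces [9] and algebraic varieties [20], and metric repair in [13]. The papers [8, 16] treat the different problem in which some distances are measured directly. We know of no earlier minimax result for manifold estimation from a bounded average number of coordinates per point.

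Several of our tools are borrowed. We estimate a second moment from partial observations as in [6, 19] and cover secants as in [4]. We work from coarse to fine scales as in [3], and alternate two fitting steps on fresh samples as in [15]. What makes the iteration contract is a cancellation (Proposition 4.4). Errors in the local coordinates bias all $N$ row regressions by nearly the same tangential displacement, and this displacement can be subtracted.

### 1.3. Application to LLE and outline

Distances between the completed points are automatically Euclidean, so no additive constant is needed. Under the conditions of Theorem 1.1 they give neighborhoods and weights with guaranteed accuracy. This answers Qi's questions on neighborhoods and distances for our model.

Section 2 collects geometric and sampling facts. Section 3 shows how to locate an incomplete point on an approximate manifold. Section 4 develops the algorithm, and Section 5 proves the lower bounds. Section 6 treats LLE, and Section 7 concludes.

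## 2. Preliminaries and Basic Results on $\mathcal M$

The assumptions of Theorem 1.1 hold in Sections 2–4. For vectors in $\mathbb R^N$, the symbol $O(\cdot)$ refers to $\|\cdot\|_\infty$, which dominates every $\|\cdot\|_S$. All polynomials have degree less than $\beta$. By equivalence of norms, for each fixed $t\ge1$ a polynomial $f$ satisfies
$$\sup_{B(u,tr)}\big(|f|+r|\nabla f|\big)\le C_t\sup_{B(u,r)}|f|. \tag{2}$$

Our sample size conditions contain a large constant $K$. *With high probability* means that, for any fixed $D$, the failure probability is at most $n^{-D}$ once $K$ is large enough. Since $N\le n^L$, we may take union bounds over polynomially many such events.

### 2.1. Charts

**LEMMA 2.1.** *There are constants $\mu\ge1$ and $r_0\in(0,1)$ with the following properties.*

(i) *For $r\le1$, an $r$-separated subset of $\mathcal M$ has at most $Cr^{-d}$ points.*

(ii) *$\|x-y\|_\infty\le\mu\|x-y\|$ for $x,y\in\mathcal M$.*

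(iii) *Let $\bar x\in\mathcal M$ and let $\pi:\mathbb R^N\to\mathbb R^d$ be linear. Suppose that $|\pi v|\le\|v\|$ for all $v$, and $|\pi v|\ge\|v\|/2$ on the range of $D\phi_{\bar x}(0)$. Then there is a map $F$ from $B(\pi\bar x,3r_0)$ into the image of $\phi_{\bar x}$, with derivatives of orders $1,\dots,\beta$ of size $O(1)$, such that*
$$\pi F(u)=u,\qquad F(\pi x)=x\quad\forall\,x\in\mathcal M\cap B(\bar x,2r_0).$$

*Proof.* For (i), apply (A1) to disjoint balls of radius $r/3$.

If $\|x-y\|\le1/L$, then $y=\phi_x(u)$ with $|u|\le L\|x-y\|$, and $\|x-y\|_\infty\le C|u|$. Otherwise $\|x-y\|_\infty\le2\le2L\|x-y\|$. This proves (ii).

The map $\Psi:=\pi\circ\phi_{\bar x}$ has derivatives bounded by $C$, and the least singular value of $D\Psi(0)$ is at least $1/(2L)$. By the inverse function theorem, $\Psi$ is injective on a ball $B(0,c)$ whose image contains a ball of constant radius about $\pi\bar x$. The inverse has derivatives bounded by $C$. Take $F:=\phi_{\bar x}\circ\Psi^{-1}$ and $r_0$ small, with $2Lr_0\le c$. □

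We call $(\bar x,\pi,F)$ a *chart*.

**LEMMA 2.2.** *Let $(\bar x,\pi,F)$ be a chart, $x^\circ\in\mathcal M\cap B(\bar x,r_0)$ and $0<r\le r_0$. Then $\pi(\mathcal M\cap B(x^\circ,r))$ has Lebesgue measure at least $cr^d$, and every polynomial $f$ satisfies*
$$\int_{B(x^\circ,r)}f(\pi x)^2\,d\nu(x)\ge cr^d\sup_{B(\pi x^\circ,r)}f^2 .$$

*Proof.* Restrict $\nu$ to $B(x^\circ,r)$ and push it forward by $\pi$. Since $F$ is Lipschitz, (A1) shows that the resulting measure gives mass at most $Cs^d$ to each ball of radius $s$. It therefore has a density bounded by $C$. Its total mass is at least $r^d/L$, which gives the first claim.

Polynomials with $\sup|f|=1$ on the unit ball form a compact set, and their zero sets are null. Hence the measure of $\{|f|\le t\}$ in that ball tends to zero with $t$, uniformly in $f$. After rescaling, $|f|\ge c\sup|f|$ on a set carrying half of the mass. □

### 2.2. Random coordinates

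Let $S$ contain each index independently with probability $q\in\{p/2,p\}$. For every fixed $k$,
$$\mathbb P(|S|\ge Np/4)\ge\tfrac1{12},\qquad\mathbb P(|S|\ge\min\{k,N\})\ge\tfrac12(2k)^{-k}. \tag{3}$$
The first bound is the Paley–Zygmund inequality. For the second, decrease $q$ to $1/(2N)$ and keep one term of the binomial distribution.

**PROPOSITION 2.3.** *The set $S$ is faithful with probability at least $\max\{c,1-Ce^{-cNp}\}$.*

*Proof.* Let $\mathcal V$ be the set of normalized secants $(x-y)/\|x-y\|$ of $\mathcal M$. We first show that it has a $1/4$-net for $\|\cdot\|_\infty$ of size at most $C$.

Fix a small constant $r$ and an $r^2$-net of $\mathcal M$. If $\|x-y\|\ge r$, Lemma 2.1(ii) shows that the secant is within $O(r)$ of the normalized secant of two net points. If $\|x-y\|<r$, write $x=\phi_w(u)$ and $y=\phi_w(u')$, with $w$ in the net and $|u|,|u'|\le Cr$. The secant is then $D\phi_w(0)v+O(r)$ for some $|v|\le L$. Discretizing $v$ gives a cover of $\mathcal V$ by $C$ balls of radius $1/8$, and hence the net.

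Given $|S|=k$, the set $S$ is uniform. Hoeffding's inequality for sampling without replacement [14] gives $\mathbb P(\|v\|_S<3/4)\le e^{-ck}$ for each $v\in\mathcal V$. Thus the second condition in (1) fails with conditional probability at most $Ce^{-ck}$, and it never fails when $k=N$. Now use (3) for the bound $c$, and Chernoff's inequality for the other bound. □

From now on $q:=p/2$. We split each observed column $x$ into two independent *views*. Put each observed index in both $S$ and $R$ with probability $q^2/p$, in $S$ only with probability $q(1-q)/p$, and in $R$ only with that same probability. Replace each observed value $y_a$ by $y_a'=y_a+\sigma g'_a$ and $y_a''=y_a-\sigma g_a'$, where $g'_a$ is a new standard normal variable. We obtain
$$y'=x+e'\ \text{ on }S,\qquad y''=x+e''\ \text{ on }R. \tag{4}$$
Here $x,S,R,e',e''$ are independent. Both sets contain each index independently with probability $q$, and the noise entries are independent $N(0,2\sigma^2)$.

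## 3. Locating an Incomplete Point

A *patch* is a triple $(\pi,u,P)$, where $\pi:\mathbb R^N\to\mathbb R^d$ is linear, $u\in\mathbb R^d$, and $P:\mathbb R^d\to\mathbb R^N$ is polynomial. Its *center* is $z:=P(u)$ and its Jacobian is $J:=DP(u)$. An *atlas* is a finite list of patches. Put $\Gamma:=28\mu$.

**DEFINITION 3.1.** *An atlas is $(h,\delta)$-accurate if the following hold.*

(a) *Its centers are $h$-separated, and every point of $\mathcal M$ is within $3h$ of a center, both for $\|\cdot\|$.*

(b) *Each patch has a chart $(\bar x,\pi,F)$ and an anchor $x^\circ\in\mathcal M$ such that*
$$\|x^\circ-\bar x\|\le r_0-2\Gamma h,\qquad|u-\pi x^\circ|\le h^{3/2},\qquad\sup_{B(u,h)}\|P-F\|_\infty\le\delta .$$

The map $F$ and the points $\bar x,x^\circ$ are used only in the analysis. In this section the atlas is $(h,\delta)$-accurate, $h$ is smaller than a suitable constant, and
$$h^\beta\le\delta\le h^{3/2}. \tag{5}$$
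Apply (2) to the difference between $P$ and the Taylor polynomial of $F$ at $u$. With $\mathcal B:=B(u,4\Gamma h)$, this gives
$$P-F=O(\delta)\ \text{ on }\mathcal B,\qquad J-DF(u)=O(\delta/h),\qquad z-x^\circ=O(h^{3/2}). \tag{6}$$
In particular the anchors are $h/2$-separated, so there are at most $Ch^{-d}$ patches.

Faithfulness cannot be checked without knowing $\mathcal M$. We use a test that can be checked. A set $S$ *passes* if, for all patches $j,l$ and all $v\in\mathbb R^d$,
$$|S|\ge Np/4,\qquad\|z_j-z_l\|_S\ge\tfrac14\|z_j-z_l\|,\qquad\|J_jv\|_S\ge\tfrac14|v|. \tag{7}$$
The test does not involve the values observed on $S$.

**PROPOSITION 3.2.** *Every faithful set passes.*

*Proof.* By (1) and (6), $\|z_j-z_l\|_S\ge\frac12\|z_j-z_l\|-Ch^{3/2}$. Since the centers are $h$-separated, the second condition follows.

Fix a patch and a unit vector $v$. By Lemma 2.2 and Fubini's theorem, there are $x,x'\in\mathcal M\cap B(x^\circ,h)$ with $\pi x-\pi x'=tv$ and $t>0$. Then
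$$x-x'=F(\pi x)-F(\pi x')=t\big(Jv+O(h^{1/2})\big).$$
Also $\|x-x'\|_S\ge\frac12\|x-x'\|\ge t/2$. Hence $\|Jv\|_S\ge1/4$. □

Suppose that $S$ passes and that $y=x+e$ is known on $S$, where $x\in\mathcal M$. The procedure LOCATE chooses a patch $j$ minimizing $\|y-z_j\|_S$. Let $\Lambda v$ be the minimizer of $w\mapsto\|v-J_jw\|_S$. The procedure computes
$$w^0:=u_j,\qquad w^{t+1}:=w^t+\Lambda\big(y-P_j(w^t)\big),\quad t=0,\dots,\beta-1,$$
and returns $j$ and $\hat u:=w^\beta$. We need the following condition on the noise:
$$|\langle e,v\rangle_S|\le\delta\|v\|_S\quad\text{whenever }v=z_k-z_l\text{ or }v\in\operatorname{range}J_l\text{ for some }k,l. \tag{8}$$

**PROPOSITION 3.3.** *If $S$ passes and (8) holds, then*
$$\|x-x_j^\circ\|\le\Gamma h,\qquad|\hat u-\pi_jx|\le C\delta,\qquad\|P_j(\hat u)-x\|_\infty\le C\delta .$$
*Moreover, $j=l$ whenever $\|x-x_l^\circ\|\le h/(16\mu)$.*

*Proof.* For every $l$, the choice of $j$ gives $\|z_j-z_l\|_S^2\le2\langle y-z_l,z_j-z_l\rangle_S$. By (5)–(8) and Lemma 2.1(ii),
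$$\|z_j-z_l\|\le8\big(\|x-z_l\|_\infty+\delta\big)\le8\mu\|x-x_l^\circ\|+Ch^{3/2}.$$
If $\|x-x_l^\circ\|\le h/(16\mu)$, the right side is less than $h$, so $j=l$. In general we choose $l$ with $\|x-z_l\|\le3h$ and get $\|x-x_j^\circ\|\le3h+24\mu h+Ch^{3/2}\le\Gamma h$.

Drop the index $j$ and put $w:=\pi x$. Then $x=F(w)$ and $|w-u|\le2\Gamma h$. We have $\Lambda J=I$, $|\Lambda v|\le4\|v\|_\infty$ and, by (8), $|\Lambda e|\le4\delta$. Also
$$w^{t+1}-w=\Lambda\big[e+F(w)-P(w^t)-J(w-w^t)\big].$$
If $|w^t-w|\le2\Gamma h$, then $w^t\in\mathcal B$, and (6) yields
$$|w^{t+1}-w|\le C\delta+Ch|w^t-w|.$$
For small $h$ the right side is again at most $2\Gamma h$. By induction, $|\hat u-w|\le C(\delta+h^\beta)\le C\delta$. The bound on $P(\hat u)-x$ follows from (6). □

Condition (8) holds with high probability for a column independent of the atlas whose set passes, provided $\delta\ge K\varepsilon_3$ and $h^{-d}\le Cn$. Indeed, if $\|v\|_S=1$, then $\langle e,v\rangle_S$ is centered normal with variance at most $8\sigma^2/(Np)$. It suffices to bound this variable by $\delta/\sqrt d$ for the normalized differences of centers and for an orthonormal basis of each range. These are at most $Cn^2$ vectors.

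## 4. A Multiscale Completion Method

### 4.1. The first atlas

**PROPOSITION 4.1.** *For every $\eta\in(0,1)$ there is $K=K(\eta,d,\beta,L)$ with the following property. If $n'p\ge K\log n$ and $\sigma^2/N\le1/K$, then from $n'\le n$ columns one can compute a set $\mathcal Z$ of at most $K$ vectors such that $d_\infty(\mathcal Z,\mathcal M)\le\eta$ with probability at least $1-n^{-5}$.*

*Proof.* Put $r:=\eta/(14\mu)$, $\omega:=r^d/L$ and $\tau:=\omega r^2/4$. Each of the two steps uses half of the columns.

*Step 1: a bounded list of candidates.* Write $(x\otimes y)v:=\langle y,v\rangle x$ and $\Sigma:=\mathbb E\,x\otimes x$. The trace of $\Sigma$ is at most one.

Clip the entries of both views to $[-b,b]$. Choose $b\ge1$, depending only on $\tau$, so that clipping changes each conditional mean by at most $\tau/4$. These means stay in $[-1,1]$. Keep the columns with $|S|,|R|\ge Np/4$. By (3), at least $cn'$ remain with high probability.

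Let $Y$ be the clipped first view, extended by zero and multiplied by $N/|S|$. Define $Z$ likewise from the second view. Given $x$, these vectors are independent, and
$$\|\mathbb E\,Y\otimes Z-\Sigma\|_{\rm op}\le\tau/2,\qquad\|Y\|^2\le4b^2/p,\qquad\mathbb E\langle Y,v\rangle^2\le b^2\|v\|^2 .$$
The last two bounds also hold for $Z$.

We use the matrix Bernstein inequality [24] in the following form. Take $m$ independent centered $N\times N$ matrices $U$ for which $\|U\|_{\rm op}$, $\|\mathbb EUU^*\|_{\rm op}$ and $\|\mathbb EU^*U\|_{\rm op}$ are at most $\rho$. Their average exceeds $t\le1$ in norm with probability at most $2Ne^{-cmt^2/\rho}$. Here $\rho=Cb^4/p$. So the average $\widehat\Sigma$ of the operators $Y\otimes Z$ satisfies $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\tau$ with high probability.

Let $V$ be spanned by the left singular vectors of $\widehat\Sigma$ with singular values above $2\tau$. Then $\dim V\le1/\tau$, and $\langle v,\Sigma v\rangle\le3\tau$ for unit vectors $v\perp V$. Suppose that some $x\in\mathcal M$ is farther than $2r$ from $V$. Then some unit $v\perp V$ has $\langle v,\cdot\rangle\ge r$ on $B(x,r)$. This gives $\langle v,\Sigma v\rangle\ge\omega r^2=4\tau$, a contradiction.

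Take an $r$-net of the unit ball of $V$ and clip its vectors to $[-1,1]^N$. The resulting list has size bounded in terms of $r$ and $\tau$. Every point of $\mathcal M$ is within $3r$ of a candidate in it.

*Step 2: voting.* Keep the columns with $|S|\ge\min\{k,N\}$, where $k$ is chosen below. A column *votes* for a candidate $g$ if
$$\|y'-g\|_S^2-2\sigma^2\le25r^2 .$$
Given $x$ and $|S|$, the left side has mean $\|x-g\|^2$ and variance at most $C(1/k+\sigma^2/N)$. (There is no sampling variance when $|S|=N$.) Take $k$ and $K$ large. By Chebyshev's inequality, the voting probability is at least $1/2$ if $\|x-g\|\le4r$, and at most $\omega r/16$ if $\|x-g\|>6r$.

Let $v_g$ be the probability that a kept column votes for $g$. Then $v_g\ge\omega/2$ if $g$ is within $3r$ of $\mathcal M$. Retain $g$ if a fraction at least $\omega/4$ of the kept columns vote for it. With high probability, all candidates with $v_g\ge\omega/2$ are retained, and every retained candidate has $v_g\ge\omega/8$.

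For a retained $g$, a voter lies outside $B(g,6r)$ with probability at most $r/2$. Thus $\mathcal M\cap B(g,6r)$ is nonempty. Each of its points $x'$ satisfies
$$\big\|\mathbb E[x\mid\text{vote}]-x'\big\|_\infty\le12\mu r+r .$$
Estimate coordinate $a$ of this mean by averaging $y''_a$ over the voters with $a\in R$. With high probability their number is at least $n'p$ times a constant depending on $\eta,d,\beta,L$. By (4), the averaged values are independent and sub-Gaussian with the correct mean. So all these averages have error at most $r$ with high probability. Let $\mathcal Z$ consist of the estimated means. Then $d_\infty(\mathcal Z,\mathcal M)\le14\mu r=\eta$. □

**PROPOSITION 4.2.** *There is a constant $A_0$ such that, for $h\le c$, an $(h,A_0h^\beta)$-accurate atlas can be computed from any finite $\mathcal Z$ with $d_\infty(\mathcal Z,\mathcal M)\le h^\beta$.*

*Proof.* Fix $\zeta\in\mathcal Z$ and $x^\circ\in\mathcal M$ with $\|\zeta-x^\circ\|_\infty\le h^\beta$. Put $\mathcal Z_\zeta:=\mathcal Z\cap B(\zeta,2h)$, and let $\mathcal T$ be the range of $D\phi_{x^\circ}(0)$. Each $\zeta'-\zeta$ with $\zeta'\in\mathcal Z_\zeta$ is within $Ch^2$ of $\mathcal T$.

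Choose $d$ of these vectors that span a parallelepiped of largest volume. By Lemma 2.2, the orthogonal projection of $\mathcal M\cap B(x^\circ,h)$ onto $\mathcal T$ has measure at least $ch^d$. It is therefore not contained in a slab of width $c'h$. Choosing points successively and approximating them in $\mathcal Z_\zeta$ shows that the largest volume is at least $ch^d$. The chosen vectors thus have least singular value at least $ch$, and their span makes an angle at most $Ch$ with $\mathcal T$. Let $\pi$ be the orthogonal projection onto this span, in orthonormal coordinates. Lemma 2.1 gives a chart $(x^\circ,\pi,F)$.

Put $u:=\pi\zeta$. For each row $a$, choose a polynomial $P_a$ minimizing $\max_{\zeta'\in\mathcal Z_\zeta}|P_a(\pi\zeta')-\zeta'_a|$. The Taylor polynomial $T_a$ of $F_a$ at $u$ achieves the value $Ch^\beta$. So $f:=P_a-T_a$ is $O(h^\beta)$ on $\pi\mathcal Z_\zeta$.

Let $s:=\sup_{B(u,2h)}|f|$. Every point of $\pi(\mathcal M\cap B(x^\circ,h))$ is within $h^\beta$ of $\pi\mathcal Z_\zeta$. Lemma 2.2 and (2) give $cs\le Ch^\beta+Csh^{\beta-1}$, whence $s\le Ch^\beta$.

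The patch $(\pi,u,P)$ therefore satisfies Definition 3.1(b), and its center is $\zeta+O(h^\beta)$. Construct one patch for each $\zeta$. A maximal subfamily with $h$-separated centers also satisfies (a). □

### 4.2. Halving the scale

**ALGORITHM 4.3 (REFINE).**

*Input:* an atlas at scale $h$ and a fresh batch of columns.
*Output:* an atlas at scale $h/2$.

(S.1) Discard the columns whose set $S$ fails (7). Apply LOCATE to the first view of each remaining column $i$, obtaining $\hat u_i$. Let $I_j$ be the set of columns assigned to patch $j$.

(S.2) For each patch $j$ and row $a$, let the polynomial $Q_{ja}$ minimize
$$\sum_{i\in I_j:\ a\in R_i}\big(y''_{ai}-Q_{ja}(\hat u_i)\big)^2 .$$

(S.3) With $Q_j:=(Q_{ja})_a$, put $P_j^+(w):=Q_j(w)-J_j\big(\pi_jQ_j(w)-w\big)$.

(S.4) Among the patches $(\pi_j,\hat u_i,P_j^+)$ with $i\in I_j$, return a maximal subfamily with $h/2$-separated centers.

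**PROPOSITION 4.4.** *There are constants $A\ge\max\{1,A_0\}$, $h_0$ and $K$ with the following property. Let $h\le h_0$, let the input be $(h,Ah^\beta)$-accurate, and let the batch size $n'\le n$ satisfy*
$$n'ph^d\ge K(1+\sigma^2h^{-2\beta})\log n,\qquad h^\beta\ge K\varepsilon_3 . \tag{9}$$
*Then the output is $(h/2,A(h/2)^\beta)$-accurate with probability at least $1-n^{-5}$.*

*Proof.* Put $\delta:=Ah^\beta$ and $m:=n'h^d$. We shall choose $h_0$ after $A$ so that (5) holds. The constants $c,C$ below are then independent of $A$. With high probability, (8) holds for all passing columns, so Proposition 3.3 applies to them. Fix a patch and drop its index.

*The design.* Let $b(w)$ be the vector of monomials of degree less than $\beta$ in $(w-u)/h$. Put
$$b_i:=b(\hat u_i),\quad\Delta_i:=\hat u_i-\pi x_i,\quad H:=\sum_{i\in I}b_ib_i^T,\quad E:=\sum_{i\in I}b_i\Delta_i^T .$$
Then $|b_i|\le C$ and $|\Delta_i|\le C\delta$. All columns in $I$ lie in $B(x^\circ,\Gamma h)$, so $|I|\le Cm$ with high probability.

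The set $I$ contains every passing column in $B(x^\circ,h/(16\mu))$. By Propositions 2.3 and 3.2, a column passes with probability at least $c$, independently of its position. By Lemma 2.2 and (2), the sum of $b(\pi x_i)b(\pi x_i)^T$ over these columns has an expectation with least eigenvalue at least $cm$. Bernstein's inequality, applied to each entry, gives the same bound for the sum itself with a smaller $c$. Replacing $\pi x_i$ by $\hat u_i$ changes the sum by $O(m\delta/h)$. Hence, with high probability,
$$\lambda_{\min}(H)\ge cm,\qquad\|H\|_{\rm op}\le Cm,\qquad\|E\|_{\rm op}\le Cm\delta .$$

*The common bias.* Condition on the points and their first views. Let $H_a$ and $E_a$ be the same sums restricted to the columns with $a\in R_i$. Each term is included independently with probability $q$. For a small constant $\theta$, Bernstein's inequality and (9) give, with high probability for all $a$,
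$$\|H_a-qH\|_{\rm op}\le\theta qm,\qquad\|E_a-qE\|_{\rm op}\le\theta qm\delta .$$
Consequently,
$$\|H_a^{-1}\|_{\rm op}\le\frac C{qm},\qquad\|H_a^{-1}E_a-H^{-1}E\|_{\rm op}\le C\theta\delta . \tag{10}$$
Define $\rho(w):=E^TH^{-1}b(w)\in\mathbb R^d$. This polynomial is $O(\delta)$ on $\mathcal B$ and does not depend on $a$.

Let $T$ be the Taylor polynomial of $F$ at $u$. For $i\in I$,
$$x_i=F(\pi x_i)=T(\hat u_i)-DF(u)\Delta_i+O(h^\beta+h\delta). \tag{11}$$
Least squares is linear in the responses, so we treat the terms separately.

* It reproduces $T$ exactly.
* By (10), the second term of (11) contributes $-DF(u)\rho+O(\theta\delta)$.
* Each regression has at most $Cqm$ observations, since their number is an entry of $H_a$. So the remainder in (11) contributes $O(h^\beta+h\delta)$.
* The noise contributes a normal coefficient vector with covariance $2\sigma^2H_a^{-1}$. By (9) and (10), this is $O(h^\beta)$ with high probability.

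On $\mathcal B$ we therefore have
$$Q=F-DF(u)\rho+O(\kappa),\qquad\kappa:=h^\beta+(h+\theta)\delta .$$

*The cancellation.* Since $\pi F(w)=w$, the matrix $\pi DF(u)$ is the identity. Hence $\pi Q(w)-w=-\rho(w)+O(\kappa)$, and (S.3) gives
$$P^+=F+\big(J-DF(u)\big)\rho+O(\kappa).$$
By (5) and (6), there is a constant $C_0$, independent of $A$ and $\theta$, such that
$$\sup_{\mathcal B}\|P^+-F\|_\infty\le C_0\big(h^\beta+(h^{1/2}+\theta)\delta\big). \tag{12}$$
Take $A:=\max\{1,A_0,2^{\beta+1}C_0\}$. Next take $\theta$ and $h_0$ so that $C_0(h_0^{1/2}+\theta)\le2^{-\beta-1}$ and $Ah_0^{1/2}$ is sufficiently small. Finally take $K$ large. The right side of (12) is then at most $A(h/2)^\beta$.

*The new atlas.* Give the patch $(\pi,\hat u_i,P^+)$ the old chart and the anchor $x_i$. We have
$$\|x_i-\bar x\|\le r_0-\Gamma h,\qquad|\hat u_i-\pi x_i|\le C\delta\le(h/2)^{3/2},\qquad B(\hat u_i,h/2)\subset\mathcal B .$$
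So Definition 3.1(b) holds at scale $h/2$, and the center is $x_i+O(\delta)$.

With high probability, the ball of radius $h/4$ about each point of an $h/4$-net of $\mathcal M$ contains a passing column. Every point of $\mathcal M$ is then within $h/2+C\delta+h/2\le3h/2$ of a selected center. This proves (a). □

### 4.3. The full algorithm

Let $K_1$ be a sufficiently large constant. If an operation below is undefined, for example because a regression is singular, the corresponding output is zero.

**ALGORITHM 4.5 (COMPLETE).**

(S.0) If $K_1\varepsilon>h_0^\beta$, return $\hat x_i=0$ and $\widehat{\mathcal M}=\{0\}$. Otherwise put $h_t:=2^{-t}h_0$, and let $t_*$ be the largest $t$ with $h_t^\beta\ge K_1\varepsilon$. Split the columns into two halves.

(S.1) In each half, apply Propositions 4.1 and 4.2 to $\lfloor n/4\rfloor$ columns, with $h=h_0$ and $\eta=h_0^\beta$.

(S.2) In each half, for $t=0,\dots,t_*$, apply REFINE at scale $h_t$ to $n_t:=\lfloor2^{t-t_*-3}n\rfloor$ fresh columns.

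(S.3) Apply LOCATE to the original observations of each column $i$, using the final atlas of the other half. Return $\hat x_i:=P_j(\hat u)$, or zero if $\Omega_i$ does not pass.

(S.4) From the first final atlas, of scale $h=h_{t_*}/2$, return $\widehat{\mathcal M}:=\bigcup_jP_j(B(u_j,4h))$.

*Proof of Theorem 1.1.* If the algorithm stops in (S.0), both errors are at most $1\le C\varepsilon$.

Otherwise $\varepsilon\le1/K_1$, which ensures the hypotheses of Proposition 4.1. The definition of $\varepsilon$ gives
$$nph_{t_*}^d\ge K_1^{d/\beta}\log n,\qquad nph_{t_*}^{2\beta+d}\ge K_1^{2+d/\beta}\sigma^2\log n .$$
In particular $2^{-t_*}n\ge nh_{t_*}^d\ge8$, so $n_th_t^d\ge nh_{t_*}^d/16$. Thus (9) holds at every step. The batches fit into one half because $\sum_tn_t\le n/4$.

By induction, both final atlases are $(h,Ah^\beta)$-accurate with $2^{-\beta}K_1\varepsilon\le h^\beta<K_1\varepsilon$. In (S.3), each column is independent of the atlas used for it. So (8) holds with high probability for all passing columns, and Propositions 3.2 and 3.3 prove (i).

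Each $x\in\mathcal M$ has a patch with $\|x-z_j\|\le3h$. Then $|\pi_jx-u_j|\le4h$ and $P_j(\pi_jx)=x+O(\varepsilon)$. If $\mathcal M$ has no boundary, each point $P_j(w)$ of $\widehat{\mathcal M}$ is within $O(\varepsilon)$ of $F_j(w)\in\mathcal M$. This proves (ii).

Each half has at most $n$ refinements, so the total failure probability is at most $1/n$. The claims about faithfulness follow from Proposition 2.3.

Each atlas has at most $Cn$ patches, so testing a column costs $O(Nn^2)$ operations. Each polynomial fit has a bounded number of unknowns. The total is $O(Nn^3+nN^2)$ arithmetic operations and two $N\times N$ singular value decompositions. □

## 5. Optimality

We use one family of tori. Let $\vartheta$ be uniform on $(\mathbb R/2\pi\mathbb Z)^d$. The first $\lceil N/2\rceil$ coordinates of $f(\vartheta)$ run cyclically through $\cos\vartheta_1,\sin\vartheta_1,\dots,\cos\vartheta_d,\sin\vartheta_d$. The remaining *free* rows are arbitrary functions whose derivatives of orders $0,\dots,\beta$ are bounded by one.

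For $N\ge4d$, each trigonometric function occurs at least $N/(8d)$ times. Hence both norms of $f(\vartheta)-f(\vartheta')$ are comparable to the distance from $\vartheta$ to $\vartheta'$. With the maps $u\mapsto f(\vartheta+u)$, the law of $f(\vartheta)$ belongs to $\mathcal C(d,\beta,L)$ for large $L$, and it has no boundary.

We also use the Bretagnolle–Huber inequality [25]: a test between two equally likely laws with Kullback–Leibler divergence $D$ errs with probability at least $e^{-D}/4$.

*Proof of Theorem 1.2.* Put $\bar\varepsilon:=\max\{\varepsilon_1,\varepsilon_2\}$ and $\gamma:=d/(4\beta+2d)$. Divide the torus into $m=s^d$ equal cubes, where $s:=\lceil K\bar\varepsilon^{-1/\beta}\rceil$ and $K$ is a large constant. Since $\varepsilon\le1$ and $\sigma\le1$,
$$n/m\ge c\log n,\qquad Nm\ge N(np/\log n)^{2\gamma}\ge(n/\log n)^{2\gamma}. \tag{13}$$

The *core* of a cube is the concentric cube of half its side. In each cube place a smooth bump of height $t=cs^{-\beta}$, equal to $t$ on the core. For each free row and each cube, an independent fair bit decides whether that row contains the bump. Reveal the intrinsic positions of all $n$ points to the estimator.

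Call a cube *usable* if it contains at most $4n/m$ points and its core contains at least one. At most $m/4$ cubes violate the first condition. The expected number of empty cores is at most $m\exp(-2^{-d}n/m)$. By (13) and Markov's inequality, at least $m/2$ cubes are usable with probability tending to one.

Condition on such positions, and consider one bit in a usable cube.

* If $\bar\varepsilon=\varepsilon_1$, no entry of that row is observed in the cube with probability at least $(1-p)^{4n/m}\ge n^{-8/K^d}$.
* If $\bar\varepsilon=\varepsilon_2$, the divergence between the two values of the bit is at most $2npt^2/(m\sigma^2)\le2K^{-2\beta-d}\log n$.

For large $K$, the best guess is wrong with probability at least $n^{-\gamma}/4$ in either case. Different bits govern disjoint, independent observations. So all bits in usable cubes are guessed correctly with probability at most
$$(1-n^{-\gamma}/4)^{Nm/6},$$
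which tends to zero by (13).

An estimate of $X$ with entrywise error below $t/2$ would determine all these bits. So would an estimate of $\mathcal M$ with error below $ct$, for the following reason. A point within $\xi$ of the image of a cube center has intrinsic position within $C\xi$ of that center. Since the free rows are Lipschitz, two tori with different bits are at distance $d_\infty\ge c't$. As $t\ge c\bar\varepsilon$, the bounds involving $\varepsilon_1$ and $\varepsilon_2$ follow.

For $\varepsilon_3$, assume $\sigma>0$ and set the free rows to zero. Generate each intrinsic position by drawing a uniform point and then, according to a fair bit, shifting its first angle by $\varepsilon_3$. Reveal the unshifted points. The two possible values of a column differ by at least $c\varepsilon_3$ in $\|\cdot\|_\infty$. The divergence between their observation laws is at most $Np\varepsilon_3^2/(2\sigma^2)=\frac12\log n$. All $n$ bits are therefore guessed correctly with probability at most $(1-n^{-1/2}/4)^n$, which tends to zero. □

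The sampling conditions also have the right order. If $p\le1/2$ and $Np\le\frac14\log n$, a column is entirely missing with probability at least $n^{-1/2}$. Some column is then missing with probability tending to one, and the whole matrix cannot be recovered. For the manifold we have the following.

**PROPOSITION 5.1.** *Let $\sigma=0$, $N\ge4d$ and $0<p\le1$. Two of the tori above are at distance $d_\infty\ge c$, while the laws of their observations are at total variation distance at most $nNp^2$.*

*Proof.* Put $\cos\vartheta_1$ or $-\cos\vartheta_1$ in one free row and zero in the others. The separation follows as in the last proof. Given $\Omega_i$, the two laws of column $i$ coincide unless $\Omega_i$ contains that row and another one. This has probability at most $Np^2$. □

For $\alpha>0$, take $p=N^{-1-\alpha}$ and $n=\lceil N^{1+3\alpha/2}\rceil$. Then $\varepsilon\to0$, but no estimator of $\mathcal M$ is uniformly consistent. So $1/N$ cannot be replaced by a smaller power of $N$ in Theorem 1.1(ii).

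## 6. Application to LLE

In this section the hypotheses of Theorem 1.1 hold with $Np\ge C\log n$. We work on the event, of probability at least $1-2/n$, that its conclusions hold for all columns. We write $\delta=C\varepsilon$ for the error bound.

### 6.1. Neighborhoods and weights

The matrix $(\|\hat x_i-\hat x_j\|^2)$ is Euclidean, and each distance is within $2\delta$ of its true value. Fix $r$ with $8\delta\le r\le1$ and put
$$\mathcal N_i:=\{j\ne i:\ \|\hat x_j-\hat x_i\|\le r\},\qquad k_i:=|\mathcal N_i| .$$
This set lies between the true neighborhoods of radii $r-2\delta$ and $r+2\delta$.

Let $G_i:=(\langle x_j-x_i,x_l-x_i\rangle)_{j,l\in\mathcal N_i}$ be the local Gram matrix. For $0<\lambda\le1$, regularized LLE chooses the vector $w_i$, with entries summing to one, that minimizes $w^TA_iw$, where
$$A_i:=G_i/(k_ir^2)+\lambda I .$$
These vectors, extended by zero, are the rows of $W$. Define $\widehat A_i$, $\hat w_i$ and $\widehat W$ from the $\hat x_i$, using the same neighborhoods. The embedding consists of the bottom right singular vectors of $I-W$. Wu and Wu [27] analyze how the complete-data weights depend on the regularization.

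**COROLLARY 6.1.** *If all $\mathcal N_i$ are nonempty, then $\|\widehat W-W\|_{\rm op}\le C\varepsilon/(r\lambda^{3/2})$.*

*Proof.* The Gram entries are $O(r^2)$ and change by $O(r\delta)$. Thus $\|A_i\|_{\rm op}\le C$ and $\|\widehat A_i-A_i\|_{\rm op}\le C\delta/r$. Comparison with uniform weights gives $\lambda|w_i|^2\le C/k_i$.

The entries of $v:=\hat w_i-w_i$ sum to zero. The two optimality conditions therefore give $v^T\widehat A_iv=v^T(A_i-\widehat A_i)w_i$. Hence
$$|\hat w_i-w_i|^2\le\frac{C\delta^2}{r^2\lambda^3k_i}.$$

By Cauchy–Schwarz and the symmetry of the neighbor relation, it remains to show that $\sum_{i\in\mathcal N_j}1/k_i\le C$. By (A1), the points $x_i$ with $i\in\mathcal N_j$ split into at most $C$ groups of diameter at most $r/2$. Members of one group are neighbors of each other, so each group contributes at most $2$. □

Suppose that the $s$ smallest singular values of $I-W$ are separated from the rest by a gap $g>0$. Wedin's theorem [26] bounds the sine of the largest angle between the corresponding singular subspaces by $C\|\widehat W-W\|_{\rm op}/g$. The embeddings from complete and from incomplete data thus agree up to $C\varepsilon/(gr\lambda^{3/2})$.

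### 6.2. Geodesic distances

We follow the offset construction of Aamari, Berenfeld and Levrard [1]. Let $\hat d_{ij}$ be the infimum of the $\|\cdot\|$-lengths of paths from $\hat x_i$ to $\hat x_j$ that stay within $2\delta$ of $\widehat{\mathcal M}$. We make no running time claim for this step.

**COROLLARY 6.2.** *If $\mathcal M$ is connected with no boundary and $\varepsilon\le c$, its geodesic distance satisfies $|\hat d_{ij}-d_{\mathcal M}(x_i,x_j)|\le C\varepsilon$ for all $i,j$.*

*Proof.* Adding two segments to a geodesic gives $\hat d_{ij}\le d_{\mathcal M}(x_i,x_j)+2\delta$.

By (A2), $y-x$ is within $C\|y-x\|^2$ of the tangent space at $x$ for all $x,y\in\mathcal M$. So $\mathcal M$ has reach at least $c$, and the nearest-point projection is $(1+C\delta)$-Lipschitz within distance $3\delta$ of $\mathcal M$ [10, Theorems 4.18 and 4.8]. Projecting an admissible path gives $d_{\mathcal M}(x_i,x_j)\le(1+C\delta)\hat d_{ij}+C\delta$. Finally, chaining through a bounded number of charts shows that $d_{\mathcal M}\le C$. □

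## 7. Conclusion

For the class $\mathcal C(d,\beta,L)$, and in the parameter range common to Theorems 1.1 and 1.2, we have determined two minimax rates. One is for completing all entries when $Np\ge C\log n$. The other is for recovering a manifold with no boundary from noiseless entries. One polynomial-time method attains both, and it works far below the sampling level $N^{-1/2}$ at which typical pairs stop sharing coordinates.

The results have several limits. The constants are independent of $n$, $N$, $p$ and $\sigma$, but those of the initialization are very large, and we report no experiments. The parameters are assumed known. With noise, we have not determined the optimal Hausdorff rate when $\varepsilon_3$ dominates. Finally, the analysis needs values to be missing independently at a common rate, so it does not cover the missing-value patterns tested in [21].

## REFERENCES

[1] E. Aamari, C. Berenfeld and C. Levrard, *Optimal reach estimation and metric learning*, Ann. Statist., 51 (2023).

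[2] E. Aamari and C. Levrard, *Nonasymptotic rates for manifold, tangent space and curvature estimation*, Ann. Statist., 47 (2019).

[3] W. K. Allard, G. Chen and M. Maggioni, *Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis*, Appl. Comput. Harmon. Anal., 32 (2012).

[4] R. G. Baraniuk and M. B. Wakin, *Random projections of smooth manifolds*, Found. Comput. Math., 9 (2009).

[5] C. Borgs, J. Chayes, C. E. Lee and D. Shah, *Thy friend is my friend: Iterative collaborative filtering for sparse matrix estimation*, NeurIPS, 2017.

[6] S. Cao, P. Liang and G. Valiant, *One-sided matrix completion from two observations per row*, ICML, 2023.

[7] S. Chatterjee, *Matrix estimation by universal singular value thresholding*, Ann. Statist., 43 (2015).

[8] C. Ding and H.-D. Qi, *Convex optimization learning of faithful Euclidean distance representations in nonlinear dimensionality reduction*, arXiv:1406.5736.

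[9] B. Eriksson, L. Balzano and R. Nowak, *High-rank matrix completion*, AISTATS, 2012.

[10] H. Federer, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959).

[11] Y. Feng, *Optimal estimation of large-dimensional nonlinear factor models*, preprint, 2023.

[12] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman, *Manifold estimation and singular deconvolution under Hausdorff loss*, Ann. Statist., 40 (2012).

[13] A. C. Gilbert and R. Sonthalia, *Unsupervised metric learning in presence of missing data*, Allerton Conference, 2018.

[14] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963).

[15] P. Jain, P. Netrapalli and S. Sanghavi, *Low-rank matrix completion using alternating minimization*, STOC, 2013.

[16] A. Javanmard and A. Montanari, *Localization from incomplete noisy distance measurements*, arXiv:1103.1417.

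[17] A. K. H. Kim and H. H. Zhou, *Tight minimax rates for manifold estimation under Hausdorff loss*, Electron. J. Stat., 9 (2015).

[18] Y. Li, D. Shah, D. Song and C. L. Yu, *Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model*, IEEE Trans. Inform. Theory, 66 (2020).

[19] K. Lounici, *High-dimensional covariance matrix estimation with missing observations*, Bernoulli, 20 (2014).

[20] G. Ongie, R. Willett, R. D. Nowak and L. Balzano, *Algebraic variety models for high-rank matrix completion*, ICML, 2017.

[21] H.-D. Qi, *A convex matrix optimization for the additive constant problem in multidimensional scaling with application to LLE*, University of Southampton, version of October 7, 2015.

[22] S. T. Roweis and L. K. Saul, *Nonlinear dimensionality reduction by locally linear embedding*, Science, 290 (2000).

[23] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist., 10 (1982).

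[24] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[25] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[26] P.-Å. Wedin, *Perturbation bounds in connection with singular value decomposition*, BIT, 12 (1972).

[27] H.-T. Wu and N. Wu, *Think globally, fit locally under the manifold setup: Asymptotic analysis of locally linear embedding*, arXiv:1703.04058.

[28] J. Xu, *Rates of convergence of spectral methods for graphon estimation*, ICML, 2018.
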